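# Parallel Semi-Markov Processes and the Limits of First-Order Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*—The average-cost sensitivities of a semi-Markov process (SMP) depend only on its transition probabilities and mean sojourn times. We ask what these first-order statistics determine when several SMPs run in parallel and are weakly coupled through their jumps. The processes are finite and irreducible, the sojourn distributions are of phase type, and derivatives are taken at zero coupling. We show that each process has its own performance potential, and that the potentials jointly satisfy one Poisson equation. When sojourn times may depend on the next state, we determine all the potentials that can occur. It follows that each performance derivative either depends only on first-order statistics or takes every real value, even if finitely many further moments and Laplace transform values are prescribed. When sojourn times do not depend on the next state, the first-order statistics bound all the derivatives if and only if $Q^TQ$ is reducible for at most one of the embedded transition matrices $Q$.**

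***Index Terms*—Insensitivity, perturbation analysis, perturbation realization, phase-type distributions, Poisson equations, potentials, semi-Markov processes.**

## I. Introduction

Perturbation analysis expresses the derivative of a steady-state cost through *realization factors*, which measure the total effect of replacing one state by another. For a Markov process, these factors are differences of a *performance potential*, which solves the Poisson equation [2], [3]. Cao [1] extended this theory to semi-Markov processes (SMPs). He showed that the Poisson equation holds with an equivalent infinitesimal generator built from the transition probabilities and the mean sojourn times. Thus, for one SMP, both the average cost and its sensitivities depend only on first-order statistics. The extension to generalized SMPs, in which several clocks run at once, is listed in [1] as a research topic.

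The simplest system with several clocks consists of independent SMPs with a joint cost. Its steady-state distribution is a product, so its average cost still depends only on first-order statistics. Now let each process occasionally change a jump according to the states of the others. This is the first step from independent operation toward a coordinated policy. What do the first-order statistics say about the resulting performance derivative?

Several lines of work are close to this question. Realization factors for generalized SMPs were introduced in [4]. Insensitivity theory gives balance conditions under which steady-state probabilities depend only on means [5]–[7]; a coupling usually destroys these conditions. Coyle and Taylor [8] bounded steady-state quantities over all lifetime distributions with a given mean when one lifetime is nonexponential. Networks of coupled SMPs are used for inference in [9]. The linear response of a two-state renewal process to an external signal was derived in [10], and response–fluctuation relations for non-Markovian jump processes are given in [11]. To our knowledge, these works neither determine the range of a derivative over the sojourn distributions nor decide when that range is bounded.

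In this paper, we treat both problems for finite SMPs with phase-type sojourn times. The sojourn distributions affect the derivative only through a linear rule for sharing the cost among the processes. Our main result is that, when sojourn times may depend on the next state as in [1], *every* sharing rule occurs, even with finitely many statistics of each distribution held fixed. Hence a derivative is either insensitive or completely undetermined, and an explicit test decides which. When sojourn times do not depend on the next state, a condition on the embedded chains decides whether the derivatives are bounded. The mechanism behind large derivatives is resonance between nearly periodic processes, which is familiar from synchronization [12].

In Section II, we describe the model. In Section III, we derive the potentials and the sensitivity formula and give an example. Section IV determines the attainable sharing rules. Section V treats sojourn times that do not depend on the next state, using the discounted potentials of [1] with imaginary discount factors. Section VI concludes the paper, and one construction is given in the Appendix.

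## II. Fundamentals for Parallel SMPs

We study $N\ge2$ SMPs, called *components*. Component $k$ has a finite state space $\mathcal E_k$ with at least two states and an irreducible embedded transition matrix $Q_k$. On entering state $i$, it draws a *successor* $j$ with probability $Q_k(i,j)$. It then draws the length of the period from a distribution $G_k(i,j,\cdot)$ on $(0,\infty)$. Transitions from a state to itself are allowed.

All sojourn distributions are of phase type; i.e., they are absorption times of finite Markov processes [13]. Such distributions are weakly dense and have positive densities on $(0,\infty)$. We omit the index $k$ when discussing one component, and write $\iota=\sqrt{-1}$.

The *first-order statistics* are the matrices $Q$ and the means $m(i,j)$ of $G(i,j,\cdot)$. Following [1], set

$$\lambda(i)=\Big[\sum_jQ(i,j)m(i,j)\Big]^{-1},\qquad A=\operatorname{diag}(\lambda)(Q-I).$$

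The steady-state probability vector $p$ satisfies $pA=0$. Let $\nu(i)=p(i)\lambda(i)$ be the rate of entries into $i$, so that $\nu Q=\nu$. Let $e$ be the column of ones and $\Pi=ep$.

A component has two transition functions. The matrix $P_t$ gives the distribution of the state at time $t$ when a period begins at time $0$. The matrix $\bar P_t$ gives this distribution for the stationary process, conditional on its state at time $0$. Both converge exponentially to $\Pi$. They are related by

$$\frac{d}{dt}\bar P_t=AP_t. \tag{1}$$

To see this, consider the *stage process*, which records the state, the successor, and the stage of the phase-type distribution. After unreachable stages are discarded, it is an irreducible Markov process. Denote its generator by $\tilde A=T+R$, where $R$ contains the transitions that start a new period.

Let $\sigma_i$ be the distribution of the stage process on entering $i$. Let $\tilde p$ be its steady-state vector and $\tilde p_i$ the restriction of $\tilde p$ to the stages of state $i$. Then $\tilde p_iR=\nu(i)\sum_jQ(i,j)\sigma_j$. Since $T$ does not change the state, $\tilde p\tilde A=0$ gives $\tilde p_iT=-\nu(i)\sigma_i$. Thus $\tilde p_i\tilde A=p(i)\sum_jA(i,j)\sigma_j$, and multiplying by $e^{t\tilde A}$ yields (1).

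The joint state is $x=(x_k,x_{-k})$, and $f(x)$ is a real cost rate. We write $\mathbf p=\bigotimes_kp_k$ and use the inner product of $L^2(\mathbf p)$. A matrix with index $k$ acts on the variable $x_k$.

A *coupling* is a family of numbers $b_k(j,j';x)\ge0$. When a period of component $k$ ends in joint state $x$ with successor $j$, the component enters $j'$ instead with probability $\delta\,b_k(j,j';x)$. Let $\eta(\delta)$ be the long-run average cost. At $\delta=0$ the components are independent, and $\eta=\eta(0)=\mathbf pf$. We study the right derivative $\eta'$ at $\delta=0$. It exists because the joint stage process is a finite irreducible Markov process whose generator is affine in $\delta$.

## III. Potentials and Sharing Rules

### A. Performance Potentials

Define the *potential of component $k$* as

$$g_k=\int_0^\infty\Big(P^k_t\prod_{l\ne k}\bar P^l_t\,f-\eta\Big)dt. \tag{2}$$

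Then $g_k(j',x_{-k})-g_k(j,x_{-k})$ is the realization factor for starting a period of component $k$ in $j'$ rather than in $j$.

With $x_{-k}$ held fixed, the coupling changes $A_k$ to $A_k+\delta B_k$, where for any function $v$

$$\mathbf pB_kv=\sum_x\mathbf p(x)\lambda_k(x_k)\sum_{j,j'}Q_k(x_k,j)\,b_k(j,j';x)\,[v(j',x_{-k})-v(j,x_{-k})].$$

This functional vanishes on the kernel of $A_k$. Hence there is a unique function $h_k$, the *score* of component $k$, with

$$\Pi_kh_k=0,\qquad \mathbf pB_kv=\langle h_k,-A_kv\rangle\quad\text{for all }v.$$

The score is the logarithmic derivative of the steady-state distribution of component $k$ when the other components are frozen. It depends only on the coupling and the first-order statistics. Every $h_k$ with $\Pi_kh_k=0$ is the score of some coupling. Indeed, all $\nu_k(j)$ are positive, and every linear functional that vanishes on constants is a nonnegative combination of differences $v(j')-v(j)$.

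Finally, set

$$W_k=-\int_0^\infty\Big(\frac{d}{dt}\bar P^k_t\Big)\prod_{l\ne k}\bar P^l_t\,dt. \tag{3}$$

*Theorem 1:* We have $-A_kg_k=W_kf$ and

$$\sum_kA_kg_k=-f+\eta, \tag{4}$$

$$\eta'=\sum_k\mathbf pB_kg_k=\sum_k\langle h_k,W_kf\rangle. \tag{5}$$

*Proof:* The first identity follows from (1) and (2). The sum of the integrands in (3) is the derivative of $\prod_l\bar P_t^l$. Thus $\sum_kW_k=I-\prod_k\Pi_k$, which gives (4).

Apply the Markov sensitivity formula [2] to the joint stage process. It states that $\eta'$ is the steady-state rate of redirected jumps, per unit of $\delta$, weighted by the changes that they cause in the potential $\int_0^\infty(e^{t\tilde A}f-\eta)dt$. At $\delta=0$, periods of component $k$ end in joint state $x$ with successor $j$ at rate $\mathbf p(x)\lambda_k(x_k)Q_k(x_k,j)$. By independence, the stages of the other components at such an instant have their stationary distribution given $x_{-k}$. Averaging over these stages turns the potential into (2). This proves (5). □

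For one component, (4) and (5) are the formulas of [1]. For several, (4) is one equation for $N$ functions. If all realization factors were differences of a single function $g$, then (4) would give $(\sum_kA_k)g=-f+\eta$. Therefore, the conservative law of [1] holds on the joint state space only when the realization factors equal those of the Markov model with generators $A_k$.

### B. Sharing Rules

Let $H_k$ be the space of functions on $\mathcal E_k$ with $p_k$-mean zero. For $S\subseteq\{1,\dots,N\}$, let $H_S=\bigotimes_{k\in S}H_k$, viewed as a space of functions of $x$. These spaces form the orthogonal Hoeffding decomposition [14]. We write $f_S$ and $h_{k,S}$ for the projections of $f$ and $h_k$ on $H_S$.

Let $C_k(t)$ be the restriction of $\bar P^k_t$ to $H_k$. The operator $W_k$ vanishes on $H_S$ if $k\notin S$. If $k\in S$, it acts on $H_S$ as

$$W_k^S=-\int_0^\infty\dot C_k(t)\otimes\bigotimes_{l\in S\setminus\{k\}}C_l(t)\,dt,\qquad\text{and}\qquad\sum_{k\in S}W_k^S=I. \tag{6}$$

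A *sharing rule* is any family of real linear operators $W_k^S$ on $H_S$, for $S\neq\emptyset$ and $k\in S$, with $\sum_{k\in S}W_k^S=I$. The integral in (6) resembles the path methods of cost sharing [15], but the shares need not be positive.

### C. Example

Consider two on–off sources that alternate between the states $\pm1$. Both states of source $k$ have the same sojourn distribution, with mean $m_k$. Let $f=x_1x_2$. Then $C_k(t)$ is a scalar, and so is $w=W_1^{\{1,2\}}$.

Suppose that source 1 repeats a period with probability $\delta b_1$ if the period ends with $x_1=x_2$. Suppose also that source 2 repeats a period with probability $\delta b_2$ if it ends with $x_1\ne x_2$. The scores are $b_1f/2$ and $-b_2f/2$, so

$$\eta'=\tfrac12[b_1w-b_2(1-w)].$$

Put $a_k=2/m_k$. For exponential sojourn times, $C_k(t)=e^{-a_kt}$. For Erlang times with two stages, $C_k(t)=e^{-a_kt}\cos a_kt$. From (6), respectively,

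$$w=\frac{a_1}{a_1+a_2}\qquad\text{and}\qquad w=\frac12\Big(\frac{a_1}{a_1+a_2}+\frac{a_1^2}{a_1^2+a_2^2}\Big).$$

With $m_2=2m_1$, $b_1=3$, and $b_2=7$, we get $\eta'=-1/6$ in the first case and $\eta'=+1/6$ in the second. The two systems have the same equivalent generators, but their costs move in opposite directions.

## IV. Sojourn Times That May Depend on the Successor

### A. Attainable Sharing Rules

Fix the matrices $Q_k$ and reference phase-type distributions $G_k(i,j,\cdot)$. Fix also finitely many continuous functions on $[0,\infty)$ of at most polynomial growth, including $1$ and $t$. A new family of phase-type distributions is *admissible* if each of its members gives these functions the same integrals as the corresponding reference distribution.

Thus, the first-order statistics are always preserved. We may also preserve any finite number of moments, as well as the discounted generators $A_\beta$ of [1] at finitely many $\beta>0$.

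*Theorem 2:* Every sharing rule is the rule (6) of some admissible family. The distributions can be taken to be finite mixtures of Erlang distributions.

By Theorem 1, the functions $A_kg_k$ can therefore be any functions that satisfy (4) and $\Pi_kA_kg_k=0$ and have no component in $H_S$ whenever $f_S=0$.

*Corollary 1:* Fix a cost and a coupling. Suppose that, for every nonempty $S$ with $f_S\ne0$, the functions $h_{k,S}$, $k\in S$, equal a common function $h_S$. Then $\eta'=\sum_{S\neq\emptyset:\,f_S\ne0}\langle h_S,f_S\rangle$ for every admissible family. Otherwise, $\eta'$ takes every real value as the admissible family varies.

*Proof:* By (5), $\eta'=\sum_S\sum_{k\in S}\langle h_{k,S},W_k^Sf_S\rangle$. This is an affine function of the sharing rule, and it is constant exactly under the stated condition. A nonconstant affine function takes every real value, so Theorem 2 applies. □

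In the example, the successor is determined by the state, and Theorem 2 shows that $w$ can be any real number if the two states may have different sojourn distributions. In particular, a source that prolongs its agreement with an unaffected source may reduce the fraction of time that they agree.

### B. Timing Patterns

The proof uses components that almost keep a common period $d$. State $i$ is entered at a fixed position $\phi(i)$ in this period, and rare slips displace the schedule.

Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$. A *pattern* $\mathcal D$ assigns to each component *offsets* $\phi_k:\mathcal E_k\to\mathbb T$ and a finite *slip measure* $\mu_k$ on $\mathbb T$. We require $\mu_k\ge c\cdot\mathrm{Leb}$ for some $c>0$. In a *family* $\mathcal D(u)$, the parameter $u$ ranges over a compact metric space, the offsets and $c$ do not depend on $u$, and the measures are continuous in total variation.

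Set $\omega=2\pi/d$ and

$$z_k(i)=e^{2\pi\iota\phi_k(i)},\qquad\psi_k(n)=\int_{\mathbb T}(1-e^{-2\pi\iota nx})\,\mu_k(dx),\qquad V_k(z)=(A_kz)(A_kz)^*\operatorname{diag}(p_k).$$

Powers of $z_k$ are taken entrywise. We regard $V_k(z)$ as an operator on the complexification of $H_k$; it vanishes exactly when $z$ is constant. For $|S|\ge2$ and $k\in S$, define

$$\Psi_k^S(\mathcal D)=-\sum_{\mathbf n}\frac{\iota\omega n_k}{\prod_{l\in S}(\omega n_l)^2}\cdot\frac{\bigotimes_{l\in S}V_l(z_l^{n_l})}{\sum_{l\in S}\psi_l(n_l)}. \tag{7}$$

The sum is over integer vectors $\mathbf n=(n_l)_{l\in S}$ with nonzero entries and zero sum. We have $\operatorname{Re}\psi_l(n)\ge c$ for $n\ne0$, and $|n_k|/\prod_ln_l^2\le\prod_{l\ne k}n_l^{-2}$. Hence the series converges absolutely, uniformly over a family. The terms for $\pm\mathbf n$ are conjugate, so the sum is real. Also, $\sum_{k\in S}\Psi_k^S=0$.

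Let $\mathcal T_s$ be the real vector space of families $(T_k^S)_{|S|=s,\,k\in S}$ of operators on the spaces $H_S$ with $\sum_{k\in S}T_k^S=0$. Let $\mathcal T=\bigoplus_{s=2}^N\mathcal T_s$. Then $\Psi(\mathcal D)\in\mathcal T$, and we denote its part in $\mathcal T_s$ by $\Psi_s(\mathcal D)$. The norm $|\cdot|$ of a family is the largest of its operator norms over $|S|\ge2$.

The following lemma is proved in the Appendix.

*Lemma 1:* There is a $d>0$ with the following property. Let $\mathcal D(u)$ be a family of patterns and let $\gamma>0$. For all sufficiently small $\epsilon>0$, there are admissible finite mixtures of Erlang distributions, indexed by $u$, whose sharing rule $W(u)$ is continuous in $u$ and satisfies

$$|\epsilon W(u)-\Psi(\mathcal D(u))|\le\gamma\qquad\text{for all }u.$$

Suppose also that the reference distributions do not depend on the successor, and that each $\phi_k$ is constant on the set of possible successors of every state. Then the new distributions can be chosen not to depend on the successor.

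We fix this $d$ from now on.

*Lemma 2:* The set of values of $\Psi$ is closed under multiplication by nonzero real numbers. For each $s$, the values of $\Psi_s$ span $\mathcal T_s$.

*Proof:* Dividing all slip measures by $\gamma>0$ multiplies $\Psi$ by $\gamma$. Reflecting the offsets and the slip measures in $\mathbb T$ changes the sign of $\Psi$, as is seen by replacing $\mathbf n$ with $-\mathbf n$ in (7).

Fix $S$ with $|S|=s$, and set $\phi_l=0$ for $l\notin S$. Then all other blocks of $\Psi_s$ vanish. Let $\ell$ be a real linear functional on the $S$-block of $\mathcal T_s$ that annihilates all the resulting values, and extend it complex-linearly. We must show that $\ell=0$.

Fix a vector $\mathbf n$ occurring in (7). For $l\in S$, give $\mu_l$ the density $1+2\operatorname{Re}(w_le^{2\pi\iota n_lx})$, where $|w_l|<1/2$. For $n\neq0$,

$$\psi_l(n)=1-w_l\mathbf 1\{n=n_l\}-\bar w_l\mathbf 1\{n=-n_l\}.$$

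Expand (7) in powers of the $w_l$ and $\bar w_l$. Only the term indexed by $\mathbf n$ contributes to the monomial $\prod_{l\in S}w_l$. Its coefficient is a nonzero multiple of

$$\Big(n_k\bigotimes_{l\in S}V_l(z_l^{n_l})\Big)_{k\in S}. \tag{8}$$

Hence $\ell$ annihilates (8). As the offsets vary, the vectors $z_l^{n_l}$ range independently over all vectors with entries of modulus one. The vectors $\mathbf n$ span the hyperplane $\sum_kn_k=0$.

It remains to show that the operators $V(z)$ span all operators on the complexification of $H$. For $i\ne j$, the average of $\overline{z(i)}z(j)\,zz^*$ over independent uniform offsets is the matrix unit at $(i,j)$. Thus the span of the $zz^*$ contains every matrix with zero diagonal. Any matrix $X$ differs from such a matrix by one of the form $ve^T$, and $e^TA^T=0$. Therefore the span of the $V(z)$ contains $AXA^T\operatorname{diag}(p)$ for every $X$. Since $A$ has range $H$, these are all the operators on that space. □

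The next lemma adds two patterns by placing one of them at a much higher frequency.

*Lemma 3:* Let $\mathcal D(u)$ and $\mathcal D'(u)$ be families of patterns, and let $2\le s\le N$. There are families $\mathcal D_K(u)$ such that, uniformly in $u$ as $K\to\infty$,

$$\Psi_s(\mathcal D_K)\to\Psi_s(\mathcal D)+\Psi_s(\mathcal D'),\qquad\Psi_r(\mathcal D_K)\to\Psi_r(\mathcal D)\quad(r>s).$$

*Proof:* Write $[x]_K=\lfloor Kx\rfloor/K$, and let $[\mu]_K$ be the image of $\mu$ under this map. Let $\mu'_{(K)}$ be the image of $\mu'$ under $x\mapsto(x+J)/K$, averaged over $J=0,\dots,K-1$. For each component, define the offsets and the slip measure of $\mathcal D_K$ as

$$\phi''=[\phi]_K+\phi'/K,\qquad\mu''=[\mu]_K+K^{1-2s}\mu'_{(K)}.$$

The measure $\mu''$ dominates a positive multiple of Lebesgue measure, so this is a family of patterns. Let $|S|\ge s$, and split (7) into two parts.

First, suppose that some $n_l$ is not a multiple of $K$. The measure $[\mu_l]_K$ dominates $c$ times the uniform distribution on the $K$ grid points. Thus $\sum_l\psi''_l(n_l)$ has real part at least $c$. For each fixed $n$, we have $(z'')^n\to z^n$ and $\psi''(n)\to\psi(n)$, uniformly in $u$. By dominated convergence, this part tends uniformly to $\Psi^S_k(\mathcal D)$.

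In the other part, $\mathbf n=K\mathbf n'$. We have $(z'')^{Kn'}=(z')^{n'}$ and $\psi''(Kn')=K^{1-2s}\psi'(n')$. This part is therefore exactly $K^{2(s-|S|)}\Psi_k^S(\mathcal D')$. □

### C. Proof of Theorem 2

Let $U$ be the closed unit ball of $\mathcal T$. We first construct a family of patterns with

$$|\Psi(\mathcal D(u))-u|\le1/3\qquad\text{for all }u\in U. \tag{9}$$

Start with any constant family, and treat $s=N,N-1,\dots,2$ in this order. At step $s$, the residual $u_s-\Psi_s(\mathcal D(u))$ is a continuous function of $u$. By Lemma 2, there are patterns $\mathcal D_1,\dots,\mathcal D_q$ whose values under $\Psi_s$ consist of a basis of $\mathcal T_s$ and its negative. Thus the residual equals $\sum_r\gamma_r(u)\Psi_s(\mathcal D_r)$ for some continuous functions $\gamma_r\ge1$.

Divide the slip measures of $\mathcal D_r$ by $\gamma_r(u)$, and add the resulting families one at a time using Lemma 3. This makes the residual in $\mathcal T_s$ arbitrarily small. It changes the blocks of larger size by arbitrarily small amounts, and the blocks of smaller size are corrected in later steps. After finitely many steps, we obtain (9).

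Now let $W^\circ$ be any sharing rule. Apply Lemma 1 with $\gamma=1/3$, taking $\epsilon$ so small that $\epsilon|W^\circ|\le1/3$. Both $W(u)$ and $W^\circ$ are sharing rules, so their difference lies in $\mathcal T$. By (9), the continuous map

$$u\longmapsto u-\epsilon\,(W(u)-W^\circ)$$

sends $U$ into itself. By Brouwer's theorem, it has a fixed point, and there $W(u)=W^\circ$. The blocks with $|S|=1$ agree because both are the identity. □

## V. Sojourn Times That Do Not Depend on the Successor

Many models assume that $G(i,j,\cdot)=G(i,\cdot)$. The offsets used above must then be constant on the possible successors of each state. We call a component *coherent* if some nonconstant function has this property. Equivalently, $Q^TQ$ is reducible. A periodic embedded chain is coherent. An irreducible chain with positive diagonal is not, and neither is a chain on three or more states whose off-diagonal entries are all positive.

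Write $\|v\|_\nu^2=\sum_i\nu(i)|v(i)|^2$. Let $\rho$ be the norm of $Q$ on the functions with $\nu$-mean zero. Since

$$\|v\|_\nu^2-\|Qv\|_\nu^2=\sum_i\nu(i)\operatorname{Var}_{Q(i,\cdot)}(v),$$

we have $\rho<1$ exactly when the component is not coherent. In that case, define

$$\kappa=\Big(1+\frac{36}{\min_ip(i)}\Big)\frac{1+\rho}{1-\rho}\sqrt{\frac{\max_i\lambda(i)}{\min_i\lambda(i)}}. \tag{10}$$

This constant depends only on the first-order statistics of the component.

### A. Imaginary Discount Factors

For $\operatorname{Re}\beta\ge0$, set

$$\Phi(\beta)=-\int_0^\infty e^{-\beta t}\Big(\frac d{dt}\bar P_t\Big)dt.$$

For $\beta>0$, (1) and [1, (36)] give $\Phi(\beta)=-A(\beta I-A_\beta)^{-1}$. Thus $-\Phi(\beta)f$ is $A$ applied to the discounted potential of [1]. The next lemma shows that the other components act on component $k$ through imaginary discount factors. Its proof is the usual dilation argument for von Neumann's inequality [16].

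*Lemma 4:* $\|W_k\|\le\sup_{\theta\in\mathbb R}\|\Phi_k(\iota\theta)\|$.

*Proof:* Consider the stationary process formed by the other components. Its time shifts form a strongly continuous unitary group $U_t$ on the complex $L^2$ space of its paths. Let $J$ be the isometry that takes a function of $x_{-k}$ to its value at time $0$. Then $\prod_{l\ne k}\bar P_t^l=J^*U_tJ$.

By Stone's theorem, $U_t=\int e^{-\iota\theta t}E(d\theta)$ for a projection-valued measure $E$. Substituting this into (3) gives

$$W_k=(I\otimes J^*)\Big[\int\Phi_k(\iota\theta)\otimes E(d\theta)\Big](I\otimes J).$$

The operator in brackets has norm at most the stated supremum. □

*Lemma 5:* Suppose that a component is not coherent and that its sojourn distributions do not depend on the successor. Then $\|\Phi(\iota\theta)\|\le\kappa$ for all real $\theta$.

*Proof:* By conjugation and continuity, it suffices to consider $\beta=\iota\theta$ with $\theta>0$. Products of vectors below are entrywise. Set

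$$\alpha(i)=\int e^{-\beta t}G(i,dt),\qquad\xi=\lambda(1-\alpha)/\beta.$$

Then $0<|\xi(i)|\le1$. For a complex function $f$ on the state space, let

$$v=\Pi f+\beta\int_0^\infty e^{-\beta t}(P_t-\Pi)f\,dt,\qquad w=Qv.$$

For $\operatorname{Re}\beta>0$, $v$ is the discounted cost, and conditioning on the first period gives $v=(1-\alpha)f+\alpha w$. By continuity, this identity also holds at $\beta=\iota\theta$. Therefore

$$\Phi(\beta)f=-Av/\beta=\xi\,(f-w). \tag{11}$$

We first bound the nonconstant part of $w$. Let a subscript $0$ denote subtraction of the mean under the normalized measure $\nu$. The functions $v$ and $w$ have the same mean $c$, and $|v-f|\le|w-f|$ entrywise. Hence $\|v_0-f_0\|_\nu\le\|w_0-f_0\|_\nu$. Together with $\|w_0\|_\nu\le\rho\|v_0\|_\nu$, this gives $\|v_0\|_\nu\le2\|f\|_\nu/(1-\rho)$. Thus $y=f-w_0$ satisfies, in the norm of $L^2(p)$,

$$\|y\|\le\frac{1+\rho}{1-\rho}\sqrt{\frac{\max\lambda}{\min\lambda}}\;\|f\|. \tag{12}$$

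The constant $c$ need not be bounded, but $c\xi$ is. To show this, we prove

$$\sum_ip(i)|\xi(i)|\le6\sqrt{|p\xi|}. \tag{13}$$

Let $Z/\theta$ have the probability distribution $\sum_ip(i)\lambda(i)\,t\,G(i,dt)$, and put

$$\gamma(x)=\frac{1-e^{-\iota x}}{\iota x}=\frac{\sin x}{x}-\iota\,\frac{1-\cos x}{x}.$$

Then $p\xi=\mathsf E\gamma(Z)$, and the left side of (13) is at most $\mathsf E|\gamma(Z)|$. Set $q=|p\xi|\le1$.

For $x>0$, we have $-\operatorname{Im}\gamma(x)\ge0$ and $|\gamma(x)|^2=-(2/x)\operatorname{Im}\gamma(x)$. By the Cauchy–Schwarz inequality,

$$\mathsf E\big[|\gamma(Z)|;Z>2\big]\le\sqrt q.$$

On $(0,2]$, we have $\operatorname{Re}\gamma\ge2/5$ and $|\gamma|\le1$. Taking real parts in $p\xi=\mathsf E\gamma(Z)$ gives $\frac25\mathsf P(Z\le2)\le q+\sqrt q\le2\sqrt q$. Adding the two contributions proves (13).

In particular, $p\xi\neq0$ and $\|\xi\|^2\le36|p\xi|/\min p$. By (11), $\Phi(\beta)f=\xi(y-c)$. This function has $p$-mean zero because $pA=0$. Hence $c=p(\xi y)/p\xi$, and

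$$\|\Phi(\beta)f\|\le\|y\|+|c|\,\|\xi\|\le\Big(1+\frac{\|\xi\|^2}{|p\xi|}\Big)\|y\|.$$

The lemma now follows from (12). □

### B. Bounds on Sensitivities

*Theorem 3:* Fix the matrices $Q_k$ and the mean sojourn times. Let the sojourn distributions range over all phase-type distributions that have these means and do not depend on the successor.

1. If component $k$ is not coherent, then $\|W_k\|\le\kappa_k$, whatever the number and the nature of the other components.
2. If at most one component is coherent, then $\eta'$ is bounded for every cost and every coupling.
3. If two components are coherent, then there are a cost and a coupling for which $\eta'$ is unbounded both above and below.

*Proof:* Part 1 follows from Lemmas 4 and 5. If only one component is coherent, its operator is bounded as well, because $\sum_kW_k=I-\prod_k\Pi_k$. Part 2 then follows from (5).

Suppose that $k$ and $l$ are coherent, and let $S=\{k,l\}$. Choose nonconstant offsets for these two components that are constant on successor sets. Choose zero offsets for the others. For $\mathbf n=(1,-1)$, the expression (8) is nonzero. By the expansion in the proof of Lemma 2, some slip measures therefore give $\Psi_k^S\ne0$.

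Take $f,h\in H_S$ with $\langle h,\Psi_k^Sf\rangle>0$. Take a coupling with $h_k=h$ and all other scores zero, so that $\eta'=\langle h,W_k^Sf\rangle$. Apply the last part of Lemma 1, with exponential reference distributions and a sufficiently small $\gamma$. Then $\eta'\to+\infty$ as $\epsilon\to0$. The reflected pattern gives $\eta'\to-\infty$. □

Part 1 uses no assumption on the other components beyond those of Section II. In particular, suppose that only component $k$ reacts to the others and that it satisfies the assumptions of Lemma 5. Then

$$|\eta'|\le\kappa_k\,\|h_k\|\,\|f-\eta\|,$$

and $\kappa_k$ does not depend on $N$ or on any higher moment.

## VI. Conclusion

We have shown how the potential theory of SMPs extends to parallel components. The Poisson equation keeps its form, but each component has its own potential. When sojourn times may depend on the successor, every sharing of the cost among the components occurs, and finitely many statistics of the sojourn distributions do not restrict it. Replacing a component by its equivalent Markov process, which is exact for one SMP, may then give a derivative of any size and either sign. When sojourn times do not depend on the successor, the embedded chains decide whether the first-order statistics bound the derivatives.

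The results concern phase-type distributions and derivatives at zero coupling. The distributions constructed for Theorem 2 are nearly lattice and have many stages, and we have not estimated the range of $\delta$ over which the derivative is a good approximation. Further topics include the exact set of sharing rules in the setting of Section V and the best constant in (10).

## Appendix: Proof of Lemma 1

### A. Lattice Distributions

Let $\chi(t)$ be a vector whose entries form a basis for the span of the prescribed functions. Let $\bar\chi$ be its integral under a reference distribution. Then $\bar\chi$ lies in the interior of the convex cone generated by $\{\chi(t):t>0\}$. Otherwise, a separating functional would give a nonzero, nonnegative combination of the entries of $\chi$ with nonpositive integral. This is impossible because the reference density is positive.

Hence $\bar\chi$ is interior to the cone generated by finitely many vectors $\chi(t)$. This remains true if the points are moved slightly or further points are added. We can therefore choose $d>0$ so small that the following holds for every component, every pair $(i,j)$ with $Q(i,j)>0$, and all offsets. There is a distribution $G^0(i,j,\cdot)$ with integral $\bar\chi$ whose support:

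- is a finite set of positive points in $d\,(\phi(j)-\phi(i)+\mathbb Z)$;
- contains two points at distance $d$;
- has an image under $\chi$ that spans the whole space.

Now take a family of patterns and replace $\phi,\mu$ with $[\phi]_L,[\mu]_L$. Omit from (7) the terms in which some $n_l$ is a multiple of $L$; their numerators now vanish. As in the proof of Lemma 3, the resulting sum converges to $\Psi$, uniformly in $u$, as $L\to\infty$. Fix $L$ large. From here on, $\phi$, $\mu$, $\psi$, and $\Psi$ refer to the rounded pattern. Set $a=d/L$ and $\bar\nu=\sum_i\nu(i)$.

Choose $t^*$ in the support of $G^0=G^0(i,j,\cdot)$, and let $\Delta_t$ be the unit mass at $t$. For $x\in\{1/L,\dots,(L-1)/L\}$, choose a signed measure $\tau_x$ on that support with $\int\chi\,d\tau_x=\chi(t^*+dx)$. Define

$$G^\epsilon=G^0+\frac{\epsilon}{\bar\nu}\sum_x\mu(\{x\})\,(\Delta_{t^*+dx}-\tau_x).$$

For small $\epsilon$, this is a probability distribution with the prescribed integrals and finite support in $a\mathbb N$. Measured in units of $d$ and reduced modulo one, a sojourn time differs from $\phi(j)-\phi(i)$ by $x$ with probability $\epsilon\mu(\{x\})/\bar\nu$.

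### B. Transition Functions

Consider the discrete-time chain with time step $a$ and states $(i,j,r)$, where $r\ge1$ is the number of steps remaining in the period. Its transition matrix is $\mathsf M_\epsilon=\mathsf M_0+\epsilon\mathsf M_1(u)$, on a finite state space that does not depend on $\epsilon$ or $u$. Its stationary distribution is

$$\pi_\epsilon(i,j,r)=a\,\nu(i)Q(i,j)\,G^\epsilon(i,j,[ar,\infty)).$$

The marginal distribution of $i$ is $p$.

Give the state $(i,j,r)$ the angle $\phi(j)-r/L\in\mathbb T$. Under $\mathsf M_0$, the angle increases by $1/L$ at every step. This chain has one recurrent class. Its period is exactly $L$, because changing one sojourn time by $d$ changes the length of a closed path by $L$. Its eigenvalues of modulus one are therefore the simple eigenvalues $\zeta^n$, $0\le n<L$, where $\zeta=e^{2\pi\iota/L}$. The right eigenvectors are $v_n=\exp(2\pi\iota n\cdot\text{angle})$, and the left eigenvectors are $\pi_0\bar v_n$.

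By construction,

$$\mathsf M_\epsilon v_n=\zeta^nv_n\big[1-\epsilon\,\psi(n)\mathbf 1\{r=1\}/\bar\nu\big],$$

and $\pi_0(r=1)=a\bar\nu$. First-order perturbation theory for simple eigenvalues [17] gives the eigenvalues

$$\zeta^n\big[1-\epsilon a\psi(n)+O(\epsilon^2)\big].$$

Their eigenprojections change by $O(\epsilon)$, and the remaining spectrum stays in a disc of radius less than one. All estimates are uniform in $u$.

For $1\le n<L$, summing a geometric series over $r$ gives

$$\sum_{j,r}\pi_0(i,j,r)\,v_n(i,j,r)=\frac{a\,\nu(i)}{\zeta^n-1}\sum_jQ(i,j)\,[z(j)^n-z(i)^n]=\frac{a\,p(i)\,(Az^n)(i)}{\zeta^n-1}.$$

Thus, at $\epsilon=0$, the $n$th eigenvalue contributes

$$\frac{a^2}{4\sin^2(\pi n/L)}\,V(z^n)\,\zeta^{nr} \tag{14}$$

to the stationary transition matrix of the state $i$ over $r$ steps. The eigenvalue $1$ contributes $\Pi$ for every $\epsilon$.

Let $C^\epsilon(t)$ be the linear interpolation of these transition matrices between the times $t=ra$, restricted to $H$. The linear interpolation of $\zeta^{nr}$ has the Fourier series

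$$\sum_{n'\equiv n\ (\mathrm{mod}\ L)}\frac{\sin^2(\pi n/L)}{(\pi n'/L)^2}\,e^{\iota\omega n't}.$$

Hence the interpolation of (14) is the $d$-periodic function

$$\Gamma_n(t)=\sum_{n'\equiv n\ (\mathrm{mod}\ L)}\frac{V(z^{n'})}{(\omega n')^2}\,e^{\iota\omega n't}.$$

The numbers $\operatorname{Re}\psi(n)$, $1\le n<L$, are bounded below by a positive constant. Consequently, for some $c'>0$,

$$C^\epsilon(t)=\sum_{n=1}^{L-1}\Gamma_n(t)\,e^{-\epsilon\psi(n)t}+O\big(\epsilon e^{-c'\epsilon t}+e^{-c't}\big). \tag{15}$$

Since $a$ is fixed, the same estimate holds for the right derivative $\dot C^\epsilon$, with $\dot\Gamma_n$ in place of $\Gamma_n$.

Define $W^\epsilon$ by substituting the functions $C_k^\epsilon$ into (6). The error terms in (15) contribute $O(1)$. If $F$ is bounded and periodic with mean $\bar F$, then

$$\epsilon\int_0^\infty F(t)e^{-\epsilon\psi t}dt\to\bar F/\psi,$$

uniformly for $\psi$ in compact subsets of the open right half-plane. We apply this to each product $-\dot\Gamma_{k,n_k}\otimes\bigotimes_{l\ne k}\Gamma_{l,n_l}$. Its mean is obtained by multiplying the Fourier series and keeping the terms whose frequencies sum to zero. This is justified because the series for $\Gamma_n$ converges absolutely and the series for $\dot\Gamma_n$ converges in $L^2$. The result is (7). Thus

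$$\epsilon W^\epsilon(u)\to\Psi(u)\qquad\text{uniformly in }u. \tag{16}$$

### C. Erlang Mixtures

Fix a small $\epsilon>0$. Replace each atom at $t\in a\mathbb N$ by the Erlang distribution with $Kt/a$ stages of mean $a/K$. This preserves the mean, and the integral of $\chi$ under this distribution tends to $\chi(t)$ as $K\to\infty$.

The integrals belonging to the support points of $G^0$ still span the whole space for large $K$. We can therefore restore all the prescribed integrals exactly by correcting the weights at these points. The correction is continuous in $u$ and tends to zero uniformly. For large $K$, we obtain an admissible family of Erlang mixtures. Its stage processes are irreducible on fixed finite state spaces, so its sharing rule $W^{\epsilon,K}(u)$ is continuous in $u$.

Let $\hat C(t)$ be the interpolated function of Part B for the corrected lattice weights. Subdivide each step of that chain into $K$ steps. In the stationary subdivided chain, the position within the original step is uniform. Its transition matrix over $r$ small steps, restricted to $H$, is therefore $\hat C(ra/K)$.

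The stage process of the Erlang mixtures is this subdivided chain run at the epochs of a Poisson process of rate $K/a$. Let $Z_t$ be $a/K$ times the Poisson count. Then

$$C(t)=\mathsf E\,\hat C(Z_t),\qquad\dot C(t)=\mathsf E\,\dot{\hat C}(Z_t).$$

For the fixed $\epsilon$, the lattice chains have a spectral gap. Thus $\hat C$ and its right derivative are $O(e^{-c''t})$ for some $c''>0$, uniformly in $u$ and in large $K$. Also, $\mathsf Ee^{-c''Z_t}\le e^{-c''t/2}$ for large $K$, and $Z_t\to t$ in probability.

Along any sequence $u_K\to u$, the functions $C$ and $\dot C$ therefore converge to $C^\epsilon$ and $\dot C^\epsilon$ at every $t\notin a\mathbb Z$, under a common integrable bound. By dominated convergence and compactness, $W^{\epsilon,K}\to W^\epsilon$ uniformly in $u$. Choosing $L$, then $\epsilon$, and then $K$, we obtain the estimate in the lemma from (16).

Finally, suppose that the reference distributions do not depend on $j$ and that $\phi$ is constant on successor sets. Rounding preserves this property of $\phi$. The lattice $d(\phi(j)-\phi(i)+\mathbb Z)$ then depends only on $i$, and every choice above can be made independently of $j$. □
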